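\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}{\tilde{\nu}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{The Stability Condition for Recursive Bayesian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a recursive implementation of Bayes' rule, each posterior is approximated before it becomes the next prior. How accurate must these approximations be, and in which metric? We answer this question of Owhadi and Scovel with a necessary and sufficient condition. Suppose that at step $k$ the posterior is computed with error $e^{-L_k}$ and the log-likelihood with error $\eta_k$. For nondegenerate compact Lipschitz models with finite entropy integral, well specified or not, and under mild regularity of the tolerances, the recursion is qualitatively robust if and only if
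\[ \sum_k \bigl(L_k^{-3}+\eta_k^2/L_k\bigr)<\infty .\]
The condition is the same for Prokhorov, Wasserstein, total variation, Hellinger, Kullback-Leibler and $\chi^2$ errors. Thus no polynomial accuracy guarantees robustness, and the critical number of digits at step $k$ is $k^{1/3}$. Below the threshold the inference is brittle: on convex parameter sets of dimension at least two, the errors can drive the posterior to the {\em worst} parameters of the model. Reinjecting a small amount of the prior restores robustness at constant accuracy.
\end{abstract}

\section{Introduction and motivations}

When data arrive one at a time and cannot be kept, we store an approximation of the posterior, condition it on the next observation, and approximate again. Every error is then passed on to all later steps. Do these errors add up, are they amplified, or does consistency wash them out? Is it enough that they be summable? Does it help to measure them in Kullback-Leibler divergence rather than in total variation (TV)?

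Owhadi and Scovel \cite{OS} asked whether the recursion is robust when the successive posteriors or data are approximated, and which kinds of accuracy guarantee it. Extending the qualitative robustness of Hampel \cite{Hampel} and Cuevas \cite{Cuevas}, they analyzed a single perturbation of the prior as the sample size tends to infinity. Their results suggest that the answer depends on the metric, with TV and Prokhorov errors being unsafe and Kullback-Leibler errors safe. In the related work \cite{OSS}, Owhadi, Scovel and Sullivan asked whether Bayesian inference is missing a stability condition.

Several partial answers are available. (a) One application of Bayes' rule is Lipschitz stable \cite{Stuart,Sprungk}, and Wang and Gorodetsky \cite{WG} derive from this an error bound for general approximate recursions. It contains products of one-step Lipschitz constants, which may grow exponentially with the horizon. (b) For filtering, time-uniform bounds under arbitrary local errors are proved by Le Gland and Oudjane \cite{LO} and, in great generality, by Del Moral and Gerber \cite{DG}. They use minorization conditions on the hidden dynamics, which a static parameter does not satisfy. (c) For static parameters there are positive results for particular algorithms \cite{LCKC,CGAD}, and Ohn \cite{Ohn} shows that fast prediction rates are preserved once the distance to the {\em exact} posterior is under control. None of these works determines the local accuracy that the static recursion requires.

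We determine it here. Our results show that (1) robustness is equivalent to the convergence of an explicit series, which is the same for all the usual metrics and divergences, (2) with exact likelihoods, a recursion that keeps $L$ digits can be trusted for a number of steps of order $L^3$, and no longer, (3) at accuracy $\exp(-k^{1/3})$ a single scheme, which has no knowledge of the data generating distribution, fails almost surely for all but countably many true parameters, and (4) a simple modification of the recursion removes the instability. In particular, summability of the errors is far from sufficient, and Kullback-Leibler accuracy is no safer than Prokhorov accuracy.

Like those of \cite{OS}, these are worst-case results. They say what can be guaranteed from the size of the errors alone, and do not assert that any given algorithm fails. The distance between the exact and the computed posterior is measured in the weak topology, as in \cite{OS}.

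\section{Qualitative Robustness for Recursive Bayesian Inference}

Let $(\Theta,d)$ be a compact metric space of diameter at most $1$, with covering numbers $\mathcal N_u(\Theta)$, and let $\mathcal M(\Theta)$ be its set of Borel probability measures. For a function $g$ on $\Theta$ we write $\nu(g)$, $\|g\|$, $\osc g$ and $\Lip g$ for its integral, supremum norm, oscillation and Lipschitz constant. The Wasserstein metric $W(\nu,\nu'):=\sup_{\Lip g\le1}|\nu(g)-\nu'(g)|$ is related to the Prokhorov and TV metrics by $d_{Pr}^2\le W\le 2d_{Pr}$ and $W\le d_{tv}$, see \cite{GS}.

We are given a prior $\pi\in\mathcal M(\Theta)$ and a model of positive densities $p(x|\theta)$. The observations $x_1,x_2,\dots$ are i.i.d.~with a law $\mu$ which need not belong to the model.

\begin{asm}\label{asm_reg}
\begin{enumerate}
\item $\int_0^1\sqrt{\log\mathcal N_u(\Theta)}\,du<\infty$.
\item $|\log p(x|\theta)-\log p(x|\theta')|\le F(x)d(\theta,\theta')$, where $F\ge1$ and $\mu(F^3)<\infty$.
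\item For a fixed $\theta'$, the function $\theta\mapsto\int\log\frac{p(x|\theta)}{p(x|\theta')}d\mu(x)$ has a unique maximizer $\theta^*$, and $\theta^*$ is in the support of $\pi$.
\end{enumerate}
\end{asm}

This assumption is in force throughout. We write $f:=\mu(F)$ and
\[ \ell_k(\theta):=\log\frac{p(x_k|\theta)}{p(x_k|\theta^*)},\qquad K(\theta):=-\E\,\ell_k(\theta).\]
Then $\Lip K\le f$, $0\le K\le f$, and $K$ vanishes only at $\theta^*$. In the well-specified case $K$ is the Kullback-Leibler divergence from the truth, and the condition on $\pi$ is Kullback-Leibler support. The negative results also require nondegeneracy. An {\em arc through $\theta^*$} is a continuous injection $\gamma:[-1,1]\to\Theta$ with $\gamma(0)=\theta^*$.

\begin{asm}\label{asm_nd}
There is an arc through $\theta^*$, we have $\pi(\{\theta^*\})=0$, and for $\theta\ne\theta'$ the ratio $p(\cdot|\theta)/p(\cdot|\theta')$ is not $\mu$-a.s.~constant.
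\end{asm}

For continuous $g$, let $T_g\nu:=e^g\nu/\nu(e^g)$, so that $T_gT_{g'}=T_{g+g'}$. Bayes' rule is $T_{\ell_k}$, and the exact posteriors are $\pi_0=\pi$ and $\pi_k=T_{\ell_k}\pi_{k-1}$.

We will treat the usual ways of measuring errors together. For equivalent measures with $g=d\nu'/d\nu$, put
\[ V_q(\nu,\nu'):=\int|g-1|\,(g^q+g^{-q})\,d\nu ,\]
and put $V_q=\infty$ otherwise. Call $D:\mathcal M(\Theta)^2\to[0,\infty]$ a {\em standard discrepancy} if, for some $C,q\ge0$ and $\kappa\in(0,1]$,
\begin{equation}\label{eq_std}
W\le C D^{\kappa},\qquad\text{and}\qquad D\le CV_q^{\kappa}\ \text{ whenever } V_q\le1 .
\end{equation}
The Prokhorov, TV, Hellinger and $p$-Wasserstein ($1\le p<\infty$) metrics are standard. So are the Kullback-Leibler and $\chi^2$ divergences, in either direction. This follows from the inequalities in \cite{GS} and the fact that both $\chi^2$ divergences are at most $V_1$.

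\begin{defn}\label{def_rec}
Given sequences $\epsilon=(\epsilon_k)_{k\ge1}$ and $\eta=(\eta_k)_{k\ge1}$, a {\em $(D,\epsilon,\eta)$-recursion} is a sequence $\nu_0,\nu_1,\dots$ of $\mathcal M(\Theta)$-valued random variables such that, for some random functions $\xi_k$,
\[ \Lip\xi_k\le\eta_kF(x_k),\qquad D\bigl(T_{\ell_k+\xi_k}\nu_{k-1},\,\nu_k\bigr)\le\epsilon_k,\qquad k\ge1 .\]
Both $\nu_k$ and $\xi_k$ may depend on $x_1,\dots,x_k$ and on auxiliary randomness independent of the data.
\end{defn}

The function $\xi_k$ accounts for approximations of the data or of the likelihood. For example, let $\Theta\subset\R^m$ be a convex body, $\pi$ have a positive density, and $x=\mathcal G(\theta^*)+Z$, with $\theta^*$ interior, $Z$ standard Gaussian, and $\mathcal G$ an injective Lipschitz forward map, such as a vector of measurements of the solution of a PDE. Both assumptions then hold with $F(x)=C(1+|x|)$. An error of size $\eta_k\le 1$ in $x_k$, or in $\mathcal G$ in the bounded Lipschitz norm, gives $\Lip\xi_k=O(\eta_kF(x_k))$.

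A {\em tolerance schedule} is a pair of nonincreasing sequences $\epsilon_k\in(0,1)$ and $\eta_k\in[0,1]$ with
\begin{equation}\label{eq_sched}
\inf_k\epsilon_{k+1}/\epsilon_k>0,\qquad \sum_k\eta_k/k<\infty .
\end{equation}
We always write $L_k:=\log(1/\epsilon_k)$. Let $\alpha_\mu(Z,Z'):=\inf\{u:\P(d_{Pr}(Z,Z')>u)\le u\}$ denote the Ky Fan metric. The following definition extends the robustness to prior perturbations of \cite{OS} by allowing an error at every step.

\begin{defn}\label{def_qr}
Recursive Bayesian inference is {\em qualitatively robust} with respect to $(D,\epsilon,\eta)$ if, for every $u>0$, there is a $\delta>0$ such that every $(D,\delta\epsilon,\delta\eta)$-recursion with $W(\pi,\nu_0)\le\delta$ satisfies $\alpha_\mu(\pi_n,\nu_n)<u$ for large enough $n$.
\end{defn}

\section{Consistency in the Presence of Errors}

Let $S_k:=\sum_{i\le k}(\ell_i+K)$ be the centered log-likelihood. Lemma \ref{lem_mom} of the Appendix gives a constant $M$ such that
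\begin{equation}\label{eq_mom}
\E\max_{k\le t}\|S_k\|^3\le Mt^{3/2},\qquad\text{and}\qquad \|S_k\|=O(k^{3/5})\quad a.s.
\end{equation}
Since $\pi_n=T_{S_n-nK}\pi$, it follows that $\pi_n\to\delta_{\theta^*}$ almost surely, as in the theorems of Schwartz \cite{Schwartz} and Berk \cite{Berk}.

An approximate recursion has no such formula. We instead remove the noise by an exponential tilt, a device familiar from pathwise filtering \cite{Clark}. What remains is the deterministic map $T_{-K}$, a replicator dynamics in the interpretation of \cite{Shalizi}. This map never moves the distribution of $K$ upwards, and for that reason its errors accumulate only linearly.

\begin{lem}\label{lem_sel}
Let $\tn_0,\dots,\tn_t\in\mathcal M(\Theta)$ satisfy $W(\tn_k,T_{-K}\tn_{k-1})\le\beta$ and $\tn_0(K\le r)\ge m>0$. Then for every $s>0$,
\[ \tn_t(K\ge r+3s)\le \frac{e^{-st}}{m}+\frac{6tf\beta}{sm^2}.\]
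\end{lem}

\begin{prop}\label{prop_win}
Consider a $(W,\epsilon,\eta)$-recursion with $\epsilon$ nonincreasing, and fix $i\ge0$ and $t\ge1$. For $0\le k\le t$ put
\begin{equation}\label{eq_gauge}
g_k:=\sum_{l=i+1}^{i+k}(\ell_l+K+\xi_l),\qquad \tn_k:=T_{-g_k}\nu_{i+k}.
\end{equation}
Suppose that $\osc g_k\le\Omega$ and $\Lip g_k\le\Lambda$ for all $k\le t$, and that $\nu_i(K\le r)\ge m>0$. Then for every $s>0$,
\[ \nu_{i+t}(K\ge r+3s)\le\frac{e^{\Omega-st}}{m}+\frac{6tf(1+\Lambda)e^{2\Omega}\epsilon_{i+1}}{sm^2}.\]
\end{prop}

This statement is pathwise, so it may be applied with random $i,t,r,s$.

\section{Main Results}

Our Main Theorem is the stability condition.

\begin{thm}\label{thm_main}
Suppose that Assumptions \ref{asm_reg} and \ref{asm_nd} hold. For every standard discrepancy $D$ and every tolerance schedule $(\epsilon,\eta)$, recursive Bayesian inference is qualitatively robust with respect to $(D,\epsilon,\eta)$ if and only if
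\begin{equation}\label{eq_cond}
\sum_{k=1}^\infty\Bigl(\frac1{L_k^3}+\frac{\eta_k^2}{L_k}\Bigr)<\infty .
\end{equation}
When \eqref{eq_cond} holds, Assumption \ref{asm_nd} is not needed, and $\E\sup_{n\ge0}W(\pi_n,\nu_n)\to0$ as $\delta\to0$, uniformly over the recursions of Definition \ref{def_qr}.
\end{thm}

\begin{rmk}
The schedule $\epsilon_k=(k+1)^{-s}$ is not robust for any $s>0$, even with exact likelihoods. The schedule $\epsilon_k=\exp(-k^s)$, $\eta_k=k^{-u}$, with $0<s\le1$ and $u>0$, is robust exactly when $s>1/3$ and $s+2u>1$.
\end{rmk}

Sufficiency comes from a finite sample bound, in which the partial sums of \eqref{eq_cond} control how far the errors can push the posterior uphill.

\begin{thm}\label{thm_drift}
There is a constant $C$, depending only on $M$ and $\mu(F^3)$, with the following property. Let $\epsilon_k=e^{-L_k}\in(0,1)$ and $\eta_k\in[0,1]$ be nonincreasing, with $L_k\le kL_1$. Then every $(W,\epsilon,\eta)$-recursion with $\nu_0(K\le r)\ge e^{-L_1/100}$ satisfies, for every integer $N\ge L_1^2$,
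\[ \E\max_{L_1^2\le n\le N}\nu_n(K)\le r+C\Delta_N,\qquad
\Delta_N:=\frac1{L_1}+\sum_{k=1}^N\Bigl(\frac1{L_k^3}+\frac{\eta_k^2}{L_k}+\frac{\eta_k}{k}\Bigr).\]
\end{thm}

When \eqref{eq_cond} fails, the damage does not decrease with $\delta$. To quantify it, let
\[ K^\dagger:=\sup_\gamma\,\min\bigl\{K(\gamma(-1)),K(\gamma(1))\bigr\}>0,\]
where the supremum is over arcs through $\theta^*$. If $\Theta$ is a convex set of dimension at least two in a normed space, then $K^\dagger=\max_\Theta K$. Indeed, one can join $\theta^*$ by segments to a maximizer of $K$ and to a nearby point off that line.

\begin{thm}\label{thm_brittle}
In the situation of Theorem \ref{thm_main}, suppose that \eqref{eq_cond} fails. Let $\delta\in(0,1)$ and $0<r<K^\dagger$. Then there is a $(D,\delta\epsilon,\delta\eta)$-recursion such that $\mathrm{KL}(\pi\|\nu_0)\le\delta^2$, every $\nu_k$ dominates a positive multiple of $\pi$, and
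\[ \P\Bigl(\lim_{n\to\infty}\nu_n(K\ge r)=1\Bigr)\ge1-\delta .\]
\end{thm}

Kullback-Leibler support at $\theta^*$ is therefore never lost, and each $\nu_k$ would be a consistent prior if the later steps were exact. The theorem also shows that Theorem \ref{thm_main} is unchanged if the initial error is measured by $d_{Pr}$, $d_{tv}$ or $\mathrm{KL}(\pi\|\cdot)$.

The recursion of Theorem \ref{thm_brittle} depends on $\mu$. If the prior is discretized, as it usually is in practice, this dependence can be removed.

\begin{thm}\label{thm_blind}
Let $\Theta_0\subset\Theta$ be countable and dense, and let $\delta\in(0,1)$. There is a deterministic rule, depending only on the model, $\pi$, $\Theta_0$ and $\delta$, which produces finitely supported measures $\nu_k=\nu_k(x_1,\dots,x_k)$ with
\[ W(\pi,\nu_0)\le\delta,\qquad d_{tv}(T_{\ell_k}\nu_{k-1},\nu_k)\le\delta\exp(-k^{1/3}),\]
and has the following property. For every $\mu$ satisfying Assumptions \ref{asm_reg} and \ref{asm_nd} with $\theta^*\notin\Theta_0$, almost surely, for every $r<K^\dagger$ we have $\nu_n(K\ge r)=1$ for all large $n$.
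\end{thm}

\begin{rmk}
The discretization matters here. Suppose that a rule uses exact likelihoods and that its TV tolerances, including the initial one, sum to $s$. Using a maximal coupling at each step, $\nu_n$ is the exact filter of a hidden parameter which, with probability at least $1-s$, stays equal to one draw from $\pi$. Hence $\E\,d_{tv}(\pi_n,\nu_n)\le2s$ when the true parameter is drawn from $\pi$. Theorem \ref{thm_blind} shows that an arbitrarily fine discretization of the prior destroys this average guarantee, even in the weak topology.
\end{rmk}

Finally, for a fixed precision we obtain the order of the horizon.

\begin{cor}\label{cor_hor}
Suppose that Assumptions \ref{asm_reg} and \ref{asm_nd} hold and let $0<r_0<r<K^\dagger$. There are $c,C>0$ such that the following holds for all large $L$, with $\epsilon_k\equiv e^{-L}$. Every $(d_{tv},\epsilon,0)$-recursion with $\nu_0(K\le r_0)=1$ has $\E\nu_n(K)<r$ for $L^2\le n\le cL^3$, and one such recursion has $\E\nu_n(K)\ge r$ for all $n\ge CL^3$.
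\end{cor}

\section{Mechanisms generating non-robustness}\label{sec_mech}

We first describe the mechanism informally. Berk \cite{Berk} observed that a posterior carried by two equally wrong parameters oscillates between them, because its log-odds perform a centered random walk. Suppose now that the posterior is carried by an {\em incumbent} $a$, and give mass $e^{-L}$ to a {\em challenger} $b$ which lies on the other side of $\theta^*$ and is slightly worse, $K(b)=K(a)+1/L$. In $L^2$ steps the drift and the fluctuation of the log-odds are both of order $L$. So with probability bounded below, the mass of $a$ falls under $e^{-L}$, and $a$ can then be deleted within tolerance.

Repeating this raises $K$ by $1/L$ every $L^2$ steps, which gives the term $L^{-3}$. Likelihood errors of size $\eta$ let a challenger that is worse by a multiple of $\eta$ win in $L/\eta$ steps, which gives the term $\eta^2/L$. Theorem \ref{thm_drift} shows that no other use of the errors is substantially faster. The irreversible loss of the best type recalls Muller's ratchet \cite{Muller}, whose terminology we borrow. Time scales given by the cube of a logarithm also occur for fronts and populations with a cutoff \cite{BD,BBS}.

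We now define the {\em ratchet} precisely. Its parameters are a number $\rho>0$ and two sequences of integer powers of two: a nondecreasing $G_k\ge1$, and a nonincreasing $v_k\in[1/G_k,1]$. A {\em block} is a maximal interval of times on which both are constant. The state after step $k$ is the probability measure $U_k\propto\delta_a+e^y\delta_b$.

A {\em draw} at time $k$ either selects $b\ne a$ as a function of $x_1,\dots,x_k$ and sets $y=-G_k$, or {\em passes}, setting $b=a$ and $y=-\infty$. The challenger is {\em fresh} if $b\ne a$ and it was drawn in the current block. The ratchet starts with a draw at a stopping time. At each later step $k$ it sets
\[ \xi_k:=-\frac{4v_k}{\rho}\,d(\cdot,b)\quad\text{if $b$ is fresh and }v_k>1/G_k,\qquad \xi_k:=0\quad\text{otherwise},\]
applies $T_{\ell_k+\xi_k}$, and then acts on the new value of $y$ as follows.
\begin{itemize}
\item If $|y|\le G_k$, it does nothing.
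\item If $y>G_k$, it {\em clicks}: it deletes $a$, makes $b$ the incumbent, and draws.
\item If $y<-G_k$, it raises $y$ to $-G_k$ when $b$ is fresh, and otherwise deletes the challenger and draws.
\end{itemize}
Each action removes mass at most $e^{-G_k}$ from one atom and adds mass at most $e^{-G_k}$ to one atom, before renormalizing.

Fix a level $r$. A draw at time $k$ is {\em good} if $K(b)\ge K(a)$ and, in case $K(a)<r$,
\[ v_k/2\le K(b)-K(a)\le3v_k,\qquad d(a,b)\ge\rho .\]
Let $\Gamma(k_0)$ be the event that a draw is made at time $k_0$ and that all draws at times $k\ge k_0$ are good. Cut each block with parameters $G,v$ into {\em rounds} of $16G/v$ steps, discarding the remainder.

\begin{lem}\label{lem_rat}
Suppose that Assumption \ref{asm_nd} holds and fix $k_0$.
\begin{enumerate}
\item There are $p>0$ and $G_*$, depending only on $\rho$, $\mu$ and the model, with the following property. In each round starting after $k_0$ with $G\ge G_*$, with conditional probability at least $p$ given the earlier observations, either the ratchet clicks, or $K(a)\ge r$ at the start, or $\Gamma(k_0)$ has been violated by the end.
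\item Suppose that $G_k\to\infty$, $\sum_kv_k^2/G_k=\infty$ and $\sum_{B}v_B<\infty$, where $v_B$ is the value of $v$ on the block $B$. Then almost surely on $\Gamma(k_0)$, $U_n(K\ge r)=1$ for all large $n$.
\end{enumerate}
\end{lem}

\subsection{Robustness under reinjection of the prior}

The ratchet works because the mass near $\theta^*$ can be held below the tolerance forever. This suggests putting mass back at a level above the tolerance. The device is the fixed share update of Herbster and Warmuth \cite{HW}, and is related to the artificial dynamics of \cite{CGAD}. Although it enlarges the local error, it makes a {\em constant} tolerance sufficient.

\begin{thm}\label{thm_cure}
Under Assumption \ref{asm_reg}, consider the sequences with $W(\pi,\nu_0)\le\delta$ and, for all $k\ge1$,
\[ \Lip\xi_k\le\delta F(x_k),\qquad W\bigl((1-\sqrt\delta)\,T_{\ell_k+\xi_k}\nu_{k-1}+\sqrt\delta\,\pi,\ \nu_k\bigr)\le\delta .\]
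Then $\sup_n\alpha_\mu(\pi_n,\nu_n)\to0$ as $\delta\to0$, uniformly over these sequences.
\end{thm}

\section{Proofs}

Adding a constant to $\xi_k$ does not change $T_{\ell_k+\xi_k}$. In the upper bounds we therefore assume $\xi_k(\theta^*)=0$, so that $\|\xi_k\|\le\Lip\xi_k$. Note also that $\|\ell_k\|\le F(x_k)$ and $\osc\ell_k\le F(x_k)$.

\subsection{Proof of Lemma \ref{lem_sel} and Proposition \ref{prop_win}}

Let $\phi$ equal $1$ on $\{K\le r\}$ and $0$ on $\{K\ge r+s\}$. Let $\psi$ equal $0$ on $\{K\le r+2s\}$ and $1$ on $\{K\ge r+3s\}$. Interpolate both linearly in $K$, so that they are $(f/s)$-Lipschitz. Put $\tau:=f\beta/s$. We may assume $t\tau\le m/2$, since otherwise the asserted bound exceeds $1$.

Let $a_k,b_k$ be the integrals of $\phi,\psi$ under $\tn_k$, and $a_k',b_k'$ their integrals under $T_{-K}\tn_{k-1}$. Then $|a_k-a_k'|\le\tau$ and $|b_k-b_k'|\le\tau$. Since $\phi$ and $e^{-K}$ are nonincreasing functions of $K$, their covariance is nonnegative, so $a_k'\ge a_{k-1}$. Hence $a_k$ and $a_k'$ are at least $m-t\tau\ge m/2$. Comparing the supports of $\phi$ and $\psi$ gives $b_k'/a_k'\le e^{-s}b_{k-1}/a_{k-1}$. Therefore
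\[ \frac{b_k}{a_k}\le\frac{b_k'}{a_k'}+\frac{\tau}{a_k}+\frac{\tau}{a_ka_k'}\le e^{-s}\frac{b_{k-1}}{a_{k-1}}+\frac{6\tau}{m^2}.\]
Iterating, and using $\tn_t(K\ge r+3s)\le b_t/a_t$ and $b_0/a_0\le1/m$, proves the lemma.

For the proposition, observe that $\tn_0=\nu_i$ and
\begin{equation}\label{eq_conj}
T_{-g_k}T_{\ell_{i+k}+\xi_{i+k}}\nu_{i+k-1}=T_{-K}\tn_{k-1}.
\end{equation}
By Lemma \ref{lem_lip}, the hypothesis of Lemma \ref{lem_sel} holds with $\beta=e^\Omega(1+\Lambda)\epsilon_{i+1}$. The assertion follows because $\nu_{i+t}=T_{g_t}\tn_t\le e^\Omega\tn_t$. \qed

\subsection{Proof of Theorem \ref{thm_drift}}

Since $K\le f$, we may assume $L_1\ge100f$. We cut time into windows $(\tau_j,\tau_{j+1}]$ on which the noise is a small fraction of $L$. Put $\tau_0:=0$, $h_0:=L_1/100$, and
\[ h_j:=\min\bigl(2h_{j-1},\,L_{\tau_j+1}/100\bigr)\quad(j\ge1),\qquad v_j:=\max\bigl(1/h_j,\,\eta_{\tau_j+1}\bigr).\]
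Let $t_j'$ be the first $t\ge1$ with $\|S_{\tau_j+t}-S_{\tau_j}\|>h_j$, and let $t_j''$ be the first $t\ge1$ with $v_j\sum_{k=1}^tF(x_{\tau_j+k})\ge h_j$. Put $t_j:=\min(t_j',t_j'')$ and $\tau_{j+1}:=\tau_j+t_j$. The $\tau_j$ are stopping times for the data, $h_j$ is nondecreasing, $h_j\ge f\ge1$, $v_j\le1$ and $t_j\le2h_j^2$. Write $\E_j$ for the expectation given the data up to $\tau_j$, and $\sum'$ for sums over the $j$ with $\tau_j<N$.

\medskip\noindent{\em Step 1: windows are rarely short.}
Using $1/t_j'=\sum_{t\ge t_j'}\frac1{t(t+1)}$ and \eqref{eq_mom},
\[ \E_j\frac1{t_j'}\le\sum_{t\le h_j^2}\frac{Mt^{3/2}}{h_j^3\,t(t+1)}+\sum_{t>h_j^2}\frac1{t(t+1)}\le\frac{2M+1}{h_j^2}.\]
Moreover, $h_j/t_j''\le v_j\sup_tt^{-1}\sum_{k\le t}F(x_{\tau_j+k})$. By Doob's inequality for reverse martingales, this supremum has mean at most $\frac32\mu(F^3)^{1/3}$. Consequently, for a constant $C_1$,
\begin{equation}\label{eq_short}
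\E_j\,[h_j/t_j]\le C_1v_j .
\end{equation}

\medskip\noindent{\em Step 2: $V:=\E\sum'v_j\le C\Delta_N$.}
Clearly $V\le N$ and $v_0\le1/h_0+\eta_1$. Consider first the indices $j\ge1$ with $h_j=2h_{j-1}$. The $i$-th of them has $h_j\ge2^ih_0$, hence $L_{\tau_j+1}\ge2^iL_1$, and hence $2^i\le\tau_j+1\le N$. Their total contribution is at most
\[ \sum_{i\ge1:\ 2^i\le N}\bigl(2^{-i}/h_0+\eta_{2^i}\bigr)\le1/h_0+2\sum_{k\le N}\eta_k/k .\]
Every other $j\ge1$ has $L_{\tau_j+1}=100h_j$. By monotonicity, every $k\in(\tau_{j-1},\tau_j]$ then satisfies
\[ w_k:=L_k^{-3}+\eta_k^2/L_k\ge10^{-6}v_j^2/h_j\ge10^{-6}v_j^2/(2h_{j-1}).\]
Summing over these $t_{j-1}$ values of $k$ and using the arithmetic-geometric mean inequality,
\[ v_j\le\Bigl(2\cdot10^6\,\frac{h_{j-1}}{t_{j-1}}\sum_{\tau_{j-1}<k\le\tau_j}w_k\Bigr)^{1/2}
\le\frac1{2C_1}\frac{h_{j-1}}{t_{j-1}}+10^6C_1\sum_{\tau_{j-1}<k\le\tau_j}w_k .\]
Summing over $j$ and using \eqref{eq_short} gives $V\le V/2+C\Delta_N$, which proves the claim.

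\medskip\noindent{\em Step 3: passing from one window to the next.}
Let $E$ be the event that $F(x_k)\le h_j$ whenever $\tau_j<N$ and $\tau_j<k\le\tau_j+2h_j^2$. By Markov's inequality,
\[ \P(E^c)\le\E\sum\nolimits'2h_j^2\,\mu(F^3)/h_j^3\le2\mu(F^3)V .\]
Put $r_0:=r$ and $r_{j+1}:=r_j+99h_j/t_j$. We claim that on $E$,
\begin{equation}\label{eq_ind}
\nu_n(K\ge r_{j+1})\le2e^{-2h_j},\qquad \tau_{j+1}\le n\le\min(\tau_{j+2},N).
\end{equation}
We argue by induction on $j$, writing $h:=h_j$. We have $\nu_{\tau_j}(K\le r_j)\ge e^{-h}$, by hypothesis if $j=0$, and because $1-2e^{-2}\ge e^{-1}$ otherwise.

Apply Proposition \ref{prop_win} with $i=\tau_j$ and $t=n-\tau_j$, so that $t_j\le t\le10h^2$. Within window $j$, including its last step, the partial sums of $\ell_l+K$ have norm at most $h+h+f\le3h$, and those of $\xi_l$ have norm at most $h+v_jh\le2h$. The same bounds hold in the next window with $h_{j+1}\le2h$. Thus $\|g_k\|\le15h$, and we may take $\Omega=30h$. Each summand of $g_k$ is $5h$-Lipschitz, so we may take $\Lambda=50h^3$. With $m=e^{-h}$, $s=33h/t_j\ge1/h$ and $\epsilon_{i+1}\le e^{-100h}$, we obtain
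\[ \nu_n(K\ge r_{j+1})\le e^{-2h}+3060\,h^7e^{-38h}\le2e^{-2h},\]
which is \eqref{eq_ind}.

Since $\tau_1\le L_1^2$, on $E$ we have $\nu_n(K)\le r+99\sum'h_j/t_j+2fe^{-2h_0}$ for all $L_1^2\le n\le N$. On $E^c$ we use $K\le f$. Taking expectations, \eqref{eq_short} and Step 2 complete the proof. \qed

\subsection{Proof of Lemma \ref{lem_rat}}

The variance of $\ell_1(b)-\ell_1(a)$ is continuous in $(a,b)$ and positive off the diagonal. It is therefore bounded below on the compact set $\{d(a,b)\ge\rho\}$, while the third moments are bounded above. Let $Z$ be a centered sum of $n$ independent copies of this variable. By the Berry-Esseen theorem there is a $p_0>0$ such that, for all large $n$ and uniformly over such pairs,
\[ \P(Z\le0)\ge p_0,\qquad \P(Z\ge10\sqrt n)\ge p_0 .\]

Split a round into two halves of $n=8G/v$ steps. We may assume that at its start $K(a)<r$ and $\Gamma(k_0)$ has not been violated. If the challenger is not fresh, then $K(b)-K(a)\ge v/2$ and $d(a,b)\ge\rho$. In the absence of a new draw, the first half would change $y\le G$ by at most $Z-nv/2=Z-4G$. So $Z\le0$ forces a draw. Thus in all cases, with probability at least $p_0$, by the midpoint there has been a click or a violation, or else a fresh challenger from a good draw is in place.

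In the last case $y\ge-G$, and this challenger stays until a click. Let $Z$ now be its centered sum over the second half. Raising $y$ only helps, so without a click the final value would satisfy
\[ y\ge-G+Z-3vn+4vn\,\mathbf 1_{\{v>1/G\}} .\]
If $v>1/G$ the right side is $7G+Z$. If $v=1/G$ it is $Z-25G$, and $10\sqrt n>28G$. In both cases $Z\ge10\sqrt n$ forces a click. This proves the first assertion with $p=p_0^2$.

For the second, the sum of $v$ over all rounds is at least $\sum_kv_k^2/(16G_k)-\sum_Bv_B=\infty$. A sum of bounded nonnegative adapted variables diverges almost surely when the sum of their conditional means does (L\'evy's Borel-Cantelli lemma). So the sum of $v$ over the rounds in which the event of the first assertion occurs is almost surely infinite. On $\Gamma(k_0)$, the level $K(a)$ never decreases after time $k_0$, and while $K(a)<r$ each click raises it by at least $v/2$. Hence $K(a)$ reaches $r$. From then on good draws keep both atoms in $\{K\ge r\}$. \qed

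\subsection{Proof of Theorem \ref{thm_brittle}}\label{sec_pfbrittle}

Choose an arc with $r_1:=\min K(\gamma(\pm1))>r$. For $0<u\le r_1$, choose points $\theta_\pm(u)$ on its two halves with $K(\theta_\pm(u))=u$. For $0<r_0\le r_1$, let $\rho(r_0)>0$ be the distance between the two disjoint compact sets $\{\gamma(s):\pm s\ge0,\ K(\gamma(s))\ge r_0\}$. Since $\sum_{G=1,2,4,\dots}2r_1G/G^2<\infty$, there are $\lambda\in\mathcal M(\Theta)$ and $c>0$ with
\[ \lambda\bigl(\{\theta_\pm(j/G)\}\bigr)\ge c\,G^{-2},\qquad G=1,2,4,\dots,\quad 1\le j\le r_1G .\]
Put $\bar\pi:=(\pi+\lambda)/2$.

\medskip\noindent{\em Step 1: parameters.}
With $q,\kappa$ from \eqref{eq_std} and a large constant $A$, define
\[ H_k:=A+(4q+1+1/\kappa)\max(L_k,k^{1/3}),\qquad H_0:=H_1,\qquad\beta_k:=e^{-H_k}.\]
By \eqref{eq_sched}, the increments of $H_k$ are bounded independently of $A$. Let $G_k$ be the least power of two with $G_k\ge2H_k$, so that $G_k\to\infty$ and $G_k=O(k)$. Since $\pi(\{\theta^*\})=0$, there is a power of two $r_0<r$ with $0<m_0:=\pi(K\le2r_0)\le\beta_0$. Let $\rho:=\rho(r_0)$, and let $v_k$ be the largest power of two not exceeding $\max(1/G_k,\delta\rho\eta_k/4)$. Then $v_k\to0$, and the ratchet has $\Lip\xi_k\le\delta\eta_k$.

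We check the series conditions of Lemma \ref{lem_rat}. The term $v_k^2/G_k$ is at least a constant multiple of $G_k^{-3}+\eta_k^2/G_k$. If $\sum L_k^{-3}=\infty$, then $\sum\min(L_k^{-3},1/k)=\infty$ by Cauchy condensation, and so $\sum G_k^{-3}=\infty$. If $\sum L_k^{-3}<\infty$, then $L_k\ge k^{1/3}$ eventually, by monotonicity, and the failure of \eqref{eq_cond} gives $\sum\eta_k^2/G_k=\infty$. In both cases $\sum v_k^2/G_k=\infty$.

A new block starts when $v$ decreases or $G$ increases. The values of $v$ on blocks of the first kind sum to at most $v_1$. The $i$-th increase of $G$ occurs at a time at least $c'2^i$, where $v\le2^{-i}+\eta_{\lceil c'2^i\rceil}$, and this is summable by \eqref{eq_sched}. Thus $\sum_Bv_B<\infty$. Finally $\liminf G_k/k=0$, for otherwise $v_k^2/G_k=O(k^{-3}+\eta_k/k)$ would be summable.

\medskip\noindent{\em Step 2: running the ratchet.}
Let $a:=\theta_+(r_0)$ and $U_0:=\pi|_{\{K>2r_0\}}+m_0\delta_a$, and update exactly. At time $k$, the part of the measure on $\{K>2r_0\}$ has $\pi$-density at most $m_0^{-1}\exp(2\|S_k\|-kr_0)$. By \eqref{eq_mom} and $\liminf G_k/k=0$, there is almost surely a first $k$ at which this bound is at most $e^{-G_k}$ and $v_k\le\min(r_0,r_1-r)$. At that time delete this part and start the ratchet.

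When the incumbent is $\theta_\pm(u)$ with $u<r$, draw $\theta_\mp(u+v_k)$, and otherwise pass. All draws are good, so Lemma \ref{lem_rat} gives $U_n(K\ge r)=1$ for all large $n$, almost surely.

All levels $u$ in use at time $k$ are multiples of $1/G_k$. Hence, writing $U_k':=T_{\ell_k+\xi_k}U_{k-1}$, at every step we have $U_k\propto U_k'+\sigma_k$ for a signed measure with
\[ |\sigma_k|\le e^{-G_k}\bigl(\pi+2c^{-1}G_k^2\lambda\bigr)\le\beta_k\bar\pi ,\]
provided $A$ is large.

\medskip\noindent{\em Step 3: making the errors small in $D$.}
Put $\nu_k:=(U_k+\beta_k\bar\pi)/(1+\beta_k)$. We have $d\pi/d\nu_0\le1+\beta_0$ on $\{K>2r_0\}$, and $d\pi/d\nu_0\le4/\beta_0$ everywhere. So $\mathrm{KL}(\pi\|\nu_0)\le\beta_0+\beta_0\log(4/\beta_0)\le\delta^2$ for large $A$.

The measures $T_{\ell_k+\xi_k}\nu_{k-1}$ and $\nu_k$ are the normalizations of
\[ w:=U_k'+\zeta\beta_k\bar\pi,\qquad w':=U_k'+\sigma_k+\zeta'\beta_k\bar\pi,\]
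where
\[ \zeta:=\frac{\beta_{k-1}}{\beta_k}\,\frac{e^{\ell_k+\xi_k}}{U_{k-1}(e^{\ell_k+\xi_k})},\qquad \zeta':=1+\sigma_k(\Theta).\]
Both $\zeta$ and $\zeta'$ lie in $[1/Q,Q]$ for $Q:=C_2e^{F(x_k)}$, with $C_2\ge2$ independent of $A$. Since $U_k'$ and $U_k'+\sigma_k$ are nonnegative, both $w$ and $w'$ dominate $\beta_k\bar\pi/Q$, while $|w-w'|\le2Q\beta_k\bar\pi$. Each of them is therefore at most $3Q^2$ times the other. After normalization the density ratio lies in $[(9Q^4)^{-1},9Q^4]$, and since $w(\Theta)\ge1$ the $L^1$ distance is at most $4Q\beta_k$. Consequently
\[ V_q(T_{\ell_k+\xi_k}\nu_{k-1},\nu_k)\le8Q\beta_k(9Q^4)^q=C_3\exp\bigl((4q+1)F(x_k)-H_k\bigr).\]
If $F(x_k)\le k^{1/3}+\sqrt A$, this is at most $C_3e^{(4q+1)\sqrt A-A}\epsilon_k^{1/\kappa}$. For large $A$, \eqref{eq_std} then bounds the error in $D$ by $\delta\epsilon_k$.

At the first $k$, if any, with $F(x_k)>k^{1/3}+\sqrt A$, we abandon the construction and use exact updates from that step on. This happens with probability at most $\mu\bigl((F-\sqrt A)_+^3\bigr)$, which is at most $\delta$ for large $A$. Otherwise $\nu_n(K\ge r)\ge1/(1+\beta_n)$ for all large $n$, and the right side tends to $1$. \qed

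\subsection{Proof of Theorem \ref{thm_main}}\label{sec_pfmain}

Suppose that \eqref{eq_cond} fails. Fix $0<r<K^\dagger$, and for $\delta\le1/2$ take the recursion of Theorem \ref{thm_brittle}. Pinsker's inequality gives $W(\pi,\nu_0)\le\delta$. Since $\pi_n\to\delta_{\theta^*}$ almost surely,
\[ \liminf_n\alpha_\mu(\pi_n,\nu_n)\ge\min\bigl(d(\theta^*,\{K\ge r\}),\,1/2\bigr)>0 .\]
This bound does not depend on $\delta$, so the inference is not robust.

Suppose that \eqref{eq_cond} holds, and fix $r>0$. Consider the reference tolerances $\bar L_k:=\kappa L_k+A$ and $\bar\eta_k:=\eta_k/A$. By dominated convergence, the corresponding $\Delta_\infty$ tends to $0$ as $A\to\infty$. Fix $A\ge1$ so large that $C\Delta_\infty\le r$, $\bar L_k\le k\bar L_1$ and $2e^{-\bar L_1/100}\le\pi(K\le r/2)$.

For small $\delta$, by \eqref{eq_std}, every recursion of Definition \ref{def_qr} is a $(W,e^{-\bar L},\bar\eta)$-recursion, and testing against a Lipschitz cutoff gives $\nu_0(K\le r)\ge e^{-\bar L_1/100}$. The same is true of the exact recursion. With $n_0:=\lceil\bar L_1^2\rceil$, Theorem \ref{thm_drift} and monotone convergence give
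\[ \E\sup_{n\ge n_0}\bigl(\nu_n(K)+\pi_n(K)\bigr)\le4r .\]
By compactness, for each $u>0$ there is a $C_u$ with $d(\cdot,\theta^*)\le u+C_uK$. Hence
\[ \E\sup_{n\ge n_0}W(\pi_n,\nu_n)\le2u+4C_ur .\]
For $n\le n_0$, Lemma \ref{lem_lip} gives
\begin{equation}\label{eq_finite}
W(\pi_n,\nu_n)\le e^{F(x_n)}\bigl(1+F(x_n)\bigr)W(\pi_{n-1},\nu_{n-1})+\bigl(e^{\delta F(x_n)}-1\bigr)+C\delta^\kappa .
\end{equation}
Since $n_0$ does not depend on $\delta$, bounded convergence shows that $\E\max_{n\le n_0}W(\pi_n,\nu_n)\to0$ uniformly over the recursions. Let $\delta\to0$, then $r\to0$, then $u\to0$. This proves the last assertion of the theorem, and robustness follows from $\alpha_\mu\le(\E W)^{1/4}$. \qed

\subsection{Proof of Theorem \ref{thm_blind}}

Let $G_k$ be the least power of two with $G_k\ge k^{1/3}+\log(2/\delta)$, and let $v_k:=1/G_k$. Then $\xi_k=0$, so the ratchet does not depend on $\rho$. The series conditions of Lemma \ref{lem_rat} hold.

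Take $\nu_0$ supported on a finite subset of $\Theta_0$ with $W(\pi,\nu_0)\le\delta$. Update exactly until one atom has mass at least $1-e^{-G_k}$, then delete the others and start the ratchet, with $\nu_k:=U_k$. The TV error at step $k$ is at most $2e^{-G_k}\le\delta\exp(-k^{1/3})$.

To draw, put $R_k(\theta):=-\frac1k\sum_{i\le k}\log p(x_i|\theta)$, and call $b\in\Theta_0$ a candidate if $v_k\le R_k(b)-R_k(a)\le2v_k$. Pass if there is no candidate. Otherwise draw the first candidate, in a fixed enumeration, whose distance to $a$ is at least half the supremum over all candidates. This rule does not involve $\mu$.

Now fix $\mu$. For $a\ne b$ and fixed $j$, the Berry-Esseen theorem shows that $\sum_{j<i\le k}(\ell_i(b)-\ell_i(a))$ lies in any given interval of length $O(G_k)$ with probability $O(k^{-1/6})$. Applied to the pairs of atoms of $\nu_0$, this shows that the ratchet starts almost surely. It also shows that there are almost surely infinitely many draws. Indeed, a pass is followed at once by another draw. After a last draw with $b\neq a$, once its block has ended, such a sum would remain in $[-2G_k,2G_k]$ forever, and there are only countably many triples $(j,a,b)$.

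Fix $0<r<K^\dagger$, with an arc and notation as in Section \ref{sec_pfbrittle}. The function $R_k-K+S_k/k$ is constant. By \eqref{eq_mom}, almost surely $2\|S_k\|/k\le v_k/4$ and $2v_k\le r_1-r$ from some time on. Let $k_0$ be a later time at which a draw is made. From then on every candidate has $v_k/2\le K(b)-K(a)\le3v_k$, and every $b\in\Theta_0$ with $5v_k/4\le K(b)-K(a)\le7v_k/4$ is a candidate.

In particular $K(a)$ no longer decreases. Since $\theta^*\notin\Theta_0$, it stays above some rational $r_0\in(0,r)$. If $K(a)<r$, then both points $\theta_\pm(K(a)+3v_k/2)$ are limits of candidates, and they are at least $\rho(r_0)$ apart. So the drawn challenger has $d(a,b)\ge\rho(r_0)/4$.

Thus almost surely $\Gamma(k_0)$ holds with $\rho=\rho(r_0)/4$, for one of countably many pairs $(k_0,r_0)$. Lemma \ref{lem_rat} gives the assertion for this $r$, and we conclude by taking a sequence $r\uparrow K^\dagger$. \qed

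\subsection{Proof of Corollary \ref{cor_hor}}

Theorem \ref{thm_drift} gives $\E\nu_n(K)\le r_0+C(1/L+n/L^3)$ for $n\ge L^2$, which proves the first assertion. For the second, fix $r'\in(r,K^\dagger)$. Start from $\delta_{\theta_+(r_0)}$ and run the ratchet with the drawing rule of Section \ref{sec_pfbrittle} and target level $r'$, taking $G$ to be the least power of two with $G\ge L+1$, and $v=1/G$. Its TV errors are at most $2e^{-G}\le e^{-L}$.

Reaching $r'$ takes at most $\lceil r'G\rceil$ clicks. By Lemma \ref{lem_rat}, each round of $16G^2$ steps after the first produces one with conditional probability at least $p$. The expected time to reach $r'$ is therefore $O(L^3)$. By Markov's inequality, for a large enough $C$ this time is at most $CL^3$ with probability at least $r/r'$. \qed

\subsection{Proof of Theorem \ref{thm_cure}}

Fix $r\in(0,1)$. Let $\phi$ be the cutoff equal to $1$ on $\{K\le r\}$ and $0$ on $\{K\ge2r\}$, linear in $K$ between. Put $J:=\lceil r^{-1}\log(1/\delta)\rceil$. Given $n\ge1$, let $t:=\min(n,2J)$ and $i:=n-t$, and define $g_k,\tn_k$ by \eqref{eq_gauge}. By \eqref{eq_mom} and Markov's inequality, with probability at least $1-(M+f)t^{-1/2}$,
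\[ \max_{k\le t}\|S_{i+k}-S_i\|\le t^{2/3},\qquad\sum_{k\le t}F(x_{i+k})\le t^2 .\]
We work on this event, with $\delta$ small. Then $\osc g_k\le3t^{2/3}$ and $\Lip g_k\le2t^2+ft$. Since $t\le2J$, the factors $t$, $e^{\osc g_k}$ and $1+\Lip g_k$ are all at most $\delta^{-o(1)}$ as $\delta\to0$, uniformly in $n$. By \eqref{eq_conj} and Lemma \ref{lem_lip}, the measure $\tn_k$ is within $W$-distance $\delta^{1-o(1)}$ of
\[ (1-\omega_k)T_{-K}\tn_{k-1}+\omega_kT_{-g_k}\pi,\qquad\text{for some }\ \omega_k=\delta^{1/2+o(1)} .\]
As $T_{-g_k}\pi(\phi)\ge e^{-\osc g_k}\pi(\phi)$ and $\pi(\phi)>0$, it follows for small $\delta$ that
\[ W(\tn_k,T_{-K}\tn_{k-1})\le\delta^{1/3},\qquad
\tn_k(\phi)\ge\frac{e^{-3r}\,\tn_{k-1}(\phi)}{\tn_{k-1}(e^{-K})}+\delta .\]

Suppose that $t=2J$. If $\tn_k(e^{-K})<e^{-4r}$ for all $1\le k\le J$, then $\tn_{J+1}(\phi)>e^{rJ}\delta\ge1$, which is impossible. So some $k_*\le t/2$ has $\tn_{k_*}(K\le5r)\ge e^{-4r}-e^{-5r}$. If $t<2J$, then $i=0$, and $k_*=0$ satisfies $\tn_{k_*}(K\le5r)\ge\pi(\phi)/2$. In both cases, Lemma \ref{lem_sel} applied from $k_*$ to $t$ with $s=r$ yields
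\[ \nu_n(K\ge8r)\le e^{\osc g_t}\,\tn_t(K\ge8r)\le C_r\bigl(e^{3t^{2/3}-rt/2}+\delta^{1/4}\bigr).\]
Hence there is an $n_0$, independent of $\delta$, such that $\E\nu_n(K)\le9r$ and $\E\pi_n(K)\le r$ for all $n\ge n_0$ and all small $\delta$. For $n\le n_0$, inequality \eqref{eq_finite} holds with $2\sqrt\delta$ as its last term. As in Section \ref{sec_pfmain}, we conclude that $\sup_n\E W(\pi_n,\nu_n)\to0$. \qed

\section{Appendix}

Both facts below are standard, and we include their proofs for completeness.

\subsection{Fluctuations of the log-likelihood}

\begin{lem}\label{lem_mom}
Under Assumption \ref{asm_reg}, the bounds \eqref{eq_mom} hold.
\end{lem}

\begin{proof}
Since $\|S_k\|$ is a submartingale, by Doob's inequality it suffices to bound $\E\|S_t\|^3$. By symmetrization \cite[Lem.~2.3.1]{VW}, this is at most $8\E\|\sum_{i\le t}s_i\ell_i\|^3$, with independent random signs $s_i$. Given the data, the symmetrized process vanishes at $\theta^*$ and is sub-Gaussian for the metric $(\sum_{i\le t}F(x_i)^2)^{1/2}d$. Dudley's chaining bound \cite[Cor.~2.2.5]{VW} controls the $\psi_2$-norm of the supremum of such a process by its entropy integral. The conditional third moment is therefore at most $C(\sum_{i\le t}F(x_i)^2)^{3/2}$, whose mean is at most $Ct^{3/2}\mu(F^3)$ by Jensen's inequality. The almost sure bound follows from the Borel-Cantelli lemma along $t=2^j$.
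\end{proof}

\subsection{Some Wasserstein geometry}

\begin{lem}\label{lem_lip}
For Lipschitz $g$ and $\nu,\nu'\in\mathcal M(\Theta)$,
\[ W(T_g\nu,T_g\nu')\le e^{\osc g}(1+\Lip g)\,W(\nu,\nu'),\qquad W(T_g\nu,\nu)\le e^{\osc g}-1 .\]
\end{lem}

\begin{proof}
We may assume $\min g=0$. Let $\Lip\phi\le1$ and $T_g\nu'(\phi)=0$, so that $\|\phi\|\le1$. Then $T_g\nu(\phi)=(\nu-\nu')(\phi e^g)/\nu(e^g)$, where $\nu(e^g)\ge1$ and $\Lip(\phi e^g)\le e^{\osc g}(1+\Lip g)$. This proves the first inequality. The second follows from $T_g\nu\le e^{\osc g}\nu$ and $W\le d_{tv}$.
\end{proof}

\end{document}
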